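# Cross-Validation for Many-Kernel Ridge Regression with Heavy-Tailed Errors and its Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models, smoothing spline ANOVA and multiple kernel learning attach one tuning parameter to each of $k$ kernels, and these parameters are routinely chosen by cross-validation. When the errors have only finitely many moments, existing theory covers a nonrandom choice of the parameters or a small finite grid. We prove that leave-one-out cross-validation is asymptotically optimal over the continuum of kernel weights. The kernels need not commute, their number may grow, and the error variances may be unequal and unknown. Let $R_*$ be the smallest unnormalized risk, and suppose that the errors have $\alpha$ moments. Under conditions on the trace and the leverages, it suffices that $k=o(R_*)$ when $\alpha>4$, and that $k\le R_*^\beta$ for some $\beta<\alpha/2-1$, with $R_*\to\infty$, when $2<\alpha\le4$. Examples show that the exponent $\min(1,\alpha/2-1)$ is sharp for every $\alpha>2$.

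## 1 Introduction

Many regression procedures combine several kernels, one for each covariate, interaction or source of data. Each kernel brings its own smoothing parameter. Minimizing a cross-validation score over all of them is itself a fitting procedure, and it can overfit. The danger is greatest with heavy-tailed noise, because a rich family may contain a fit that reproduces a few large errors. We study how many smoothing parameters cross-validation can select in this situation.

Consider fixed design points $x_1,\dots,x_n$ and the model
$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent, with mean zero and unknown variances $\sigma_i^2$. Given reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_k$ and weights $\eta\in[0,\infty)^k$, the estimator is $\sum_j\widehat f_j$, where the components minimize
$$\sum_{i=1}^n\Big\{y_i-\sum_{j=1}^kf_j(x_i)\Big\}^2+\sum_{j=1}^k\eta_j^{-1}\|f_j\|_{\mathcal H_j}^2. \tag{1}$$
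A data-driven choice of $\eta$ is *asymptotically optimal* if the ratio of its loss to the smallest loss in the search set tends to one in probability.

Earlier results fall into three groups. The first treats a continuum of parameters under light-tailed noise. Li (1986) proved optimality of $C_L$ and of generalized cross-validation (GCV) for one ridge parameter and Gaussian errors, and Kneip (1994) treated ordered smoothers. Arlot and Bach (2009) and Bellec and Yang (2020) allow finite unions of such one-parameter families. Barnhard (2026) studies compact families of shrinkage rules under Gaussian noise with known covariance. Kim and Huo (2014) give a related result for a different multi-parameter family, splines with a piecewise constant penalty.

The second group allows heavy tails but requires a finite search set $\Theta$. With $4q$ moments, Li (1987) and, for unequal variances, Andrews (1991) use the condition $\sum_{A\in\Theta}R(A)^{-q}\to0$, where $R$ is the unnormalized risk. If the grid contains $2^k$ points with risk of the optimal order $R_*$, this condition forces $k=O(\log R_*)$.

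The third group allows several parameters and heavy tails, but compares the score with the loss only at a nonrandom parameter value (Gu, 2002; Gu and Ma, 2005; Xu and Huang, 2012). Such a comparison does not control the minimizer of the score.

In this paper we obtain a comparison that is uniform over all weights and needs only finitely many moments. Slightly more than four moments permit any $k=o(R_*)$. Below four moments, the permissible number of kernels drops to a smaller power of $R_*$, and we identify that power. A union bound cannot give these results, because the family contains exponentially many distinct fits while the errors have polynomial tails. We instead describe the family at a different resolution for each size of error.

Section 2 introduces the estimator and Section 3 the selection criteria. Section 4 states the optimality results, Section 5 shows that they are sharp, and Section 6 concludes. The Appendix contains the proofs.

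## 2 Multiple Kernel Ridge Regression Estimation

Let $K_j\succeq0$ be the $n\times n$ Gram matrix of the $j$th kernel. Write $f=(f_0(x_i))_{i\le n}$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. For $G\succeq0$, put $a(G)=G(I+G)^{-1}$. The fitted vector of (1) is $A(\eta)y$, where
$$K(\eta)=\sum_{j=1}^k\eta_jK_j,\qquad B(\eta)=I+K(\eta),\qquad A(\eta)=a\{K(\eta)\}.$$
Let $\mathcal A$ be the closure of $\{A(\eta):\eta\in[0,\infty)^k\}$. Taking the closure accommodates unpenalized parametric terms, which correspond to a kernel with infinite weight.

For $A\in\mathcal A$, write $v=(I-A)f$. The loss and the risk are
$$L(A)=\|Ay-f\|^2,\qquad R(A)=\mathbb EL(A)=\|v\|^2+\operatorname{tr}(A^2\Sigma).$$
Neither is divided by $n$. The search is carried out over a nonrandom, nonempty closed set $\Theta\subseteq\mathcal A$, and we define
$$R_*=\min_{A\in\Theta}R(A),\qquad h=\max_{A\in\Theta}\max_iA_{ii}.$$

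## 3 Tuning Parameter Selection

### 3.1 Three Criteria

The leave-one-out score has the closed form (Craven and Wahba, 1979)
$$\mathrm{CV}(A)=\sum_{i=1}^n\frac{\{y_i-(Ay)_i\}^2}{(1-A_{ii})^2}.$$
It uses no information about $\Sigma$. We also consider
$$C_L(A)=\|y-Ay\|^2+2\operatorname{tr}(A\Sigma),\qquad \mathrm{GCV}(A)=\frac{\|y-Ay\|^2}{(1-\operatorname{tr}A/n)^2}.$$
The behavior of these criteria depends on five centered processes:
$$\begin{gathered}Z_1=\varepsilon^Tv,\qquad Z_2=\varepsilon^TAv,\qquad Z_3=\varepsilon^TA\varepsilon-\operatorname{tr}(A\Sigma),\\ Z_4=\varepsilon^TA^2\varepsilon-\operatorname{tr}(A^2\Sigma),\qquad Z_5=\sum_iA_{ii}(\varepsilon_i^2-\sigma_i^2).\end{gathered}$$
Indeed, expanding the squares gives
$$L=R+Z_4-2Z_2,\qquad C_L=\|\varepsilon\|^2+L+2Z_1-2Z_3. \tag{2}$$

### 3.2 Number of Kernels versus Number of Moments

The following heuristic explains the form of our conditions. Among fits with $D$ degrees of freedom, each kernel can act on about $D$ directions, so the family as a whole can reach about $kD$ directions. With $\alpha$ moments, the largest of $kD$ errors may be of size $(kD)^{1/\alpha}$. Reproducing this error adds $(kD)^{2/\alpha}$ to the loss, which is negligible relative to $D$ only if $k\ll D^{\alpha/2-1}$. In addition, $k$ parameters can adapt to $k$ errors of ordinary size, which calls for $k\ll D$. The main work is to prove that no intermediate number of moderately large errors does more harm.

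## 4 Asymptotic Properties

Limits are taken as $n\to\infty$, and all features of the problem may depend on $n$. The constants $\alpha$, $\beta$ and $\kappa$ below are fixed.

### 4.1 Asymptotic Optimality of CV

We use four conditions.

**[C1]** $\max_i\mathbb E|\varepsilon_i|^\alpha\le1$ for some $\alpha>2$.

**[C2]** (a) $k\le R_*^\beta$ for some $\beta\in(0,1]$ with $\beta<\alpha/2-1$. (b) $k/R_*\to0$.

**[C3]** $\operatorname{tr}A\le\kappa R(A)$ for all $A\in\Theta$, where $\kappa\ge1$.

**[C4]** $h\to0$.

The constant one in C1 only fixes the unit of measurement. If $\alpha>4$, we can take $\beta=1$, and C2 reduces to $k=o(R_*)$. For bounded $k$ and any $\alpha>2$, it reduces to the condition $R_*\to\infty$ of Li (1986). Condition C3 reflects the familiar fact that $\operatorname{tr}A$ and $\operatorname{tr}A^2$ have the same order for spline smoothers; see Section 4.2. Condition C4 excludes fits that are dominated by a single observation.

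**Remark 1.** Leverages do not involve the responses, so C4 can be enforced when $\Theta$ is chosen. Moreover, every $A\in\mathcal A$ is bounded above by the projection onto the sum of the ranges of the $K_j$. For penalized regression splines, C4 therefore holds with $\Theta=\mathcal A$ whenever the leverages of the unpenalized fit tend to zero uniformly.

Our main tool is a maximal inequality that holds for arbitrary kernels and an arbitrary mean vector.

**Lemma 1.** *Assume C1, and let $\beta\in(0,1]$ satisfy $\beta<\alpha/2-1$. There are $C,c>0$, depending only on $\alpha$ and $\beta$, such that whenever $k\le r_0^\beta$,*
$$\mathbb E\sup_{A\in\mathcal A}\frac{|Z_1|+\dots+|Z_5|}{\max(\|v\|^2+\operatorname{tr}A,\ r_0)}\le C\Big(\frac k{r_0}\Big)^c.$$

The bound does not involve $n$, the size of $f$ or the range of the weights. It leads to the following theorem.

**Theorem 1.** *Under C1, C2(a), C3 and $h\le1/2$,*
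$$\mathbb E\sup_{A\in\Theta}\frac{|L(A)-R(A)|+\big|\mathrm{CV}(A)-\|\varepsilon\|^2-R(A)\big|}{R(A)}\le C\kappa\Big\{\Big(\frac k{R_*}\Big)^c+\sqrt h\Big\}, \tag{3}$$
*where $C$ and $c$ depend only on $\alpha$ and $\beta$. Consequently, under C1–C4, any minimizer $\widehat A$ of CV over $\Theta$ satisfies*
$$\frac{L(\widehat A)}{\min_{A\in\Theta}L(A)}\to1\quad\text{in probability}. \tag{4}$$
*The limit (4) also holds for $C_L$ under C1–C3, and for GCV under C1–C4 when the variances are equal.*

Both results are proved in the Appendix.

### 4.2 Low-level Sufficient Conditions for C3

Condition C3 can be checked through the individual kernels.

**[C3′]** (a) $\min_i\sigma_i^2\ge\sigma_0^2>0$. (b) $\operatorname{tr}a(sK_j)\le\kappa_0[1+\operatorname{tr}\{a(sK_j)^2\}]$ for all $s\ge0$ and all $j$. (c) Either $k$ is bounded, or $\sum_j\|z_j\|^2\le\Lambda\|\sum_jz_j\|^2$ whenever $z_j\in\operatorname{range}(K_j)$. Here $\sigma_0$, $\kappa_0$ and $\Lambda\ge1$ are fixed.

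**Lemma 2.** *Conditions C2(a) and C3′ imply C3.*

Part (b) holds when the nonzero eigenvalues of each $K_j$ are, up to scale and fixed constant factors, $i^{-q}$ with $q>1$ or $e^{-qi}$ with $q>0$. For a bounded number of such kernels, nothing is assumed about how they overlap.

## 5 Sharpness of the Conditions

The exponent in C2 cannot be increased, even for identically distributed errors.

**Theorem 2.** *Fix $\alpha>2$ and $M\ge1$. There is a sequence of problems with i.i.d. errors and finite search sets that satisfies C1, C3 and C4, with*
$$R_*\to\infty,\qquad k=O\big(R_*^{\min(1,\alpha/2-1)}\big),$$
*and with the following property. With probability at least $1/10$, every minimizer $\widehat A$ of CV, GCV or $C_L$ has $L(\widehat A)\ge M\min_\Theta L$.*

For $\alpha>4$, therefore, $k=o(R_*)$ cannot be replaced by $k=O(R_*)$. For $2<\alpha\le4$, Theorems 1 and 2 identify the critical exponent $\alpha/2-1$.

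## 6 Discussion

We have shown that, in terms of exponents, the number of kernel weights that cross-validation can select is $R_*^{\min(1,\alpha/2-1)}$. Additional moments increase this exponent until the fourth is reached, and not afterwards.

Several questions remain. For $\alpha\le4$, we have not decided whether $k=o(R_*^{\alpha/2-1})$ suffices. We have not optimized the exponent $c$ in (3). Our proof uses C3, which Li (1986) does not need for $C_L$ with one kernel and Gaussian errors. Finally, the results concern the loss at the design points and a global minimizer of the score. They do not address the cost of finding that minimizer.

## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* 47, 359–377.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *NeurIPS*; extended version, arXiv:0909.1884.

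Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Barvinok, A. (2003). Approximating a norm by a polynomial. *Lecture Notes in Math.* 1807, 20–26.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 488–499.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

Gu, C. (2002). *Smoothing Spline ANOVA Models*. Springer.

Gu, C. and Ma, P. (2005). Optimal smoothing in nonparametric mixed-effect models. *Ann. Statist.* 33, 1357–1379.

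Heinzer, W. and Huneke, C. (1998). The Dedekind–Mertens lemma and the contents of polynomials. *Proc. Amer. Math. Soc.* 126, 1305–1309.

Kim, H. and Huo, X. (2014). Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines. *Electron. J. Statist.* 8, 159–183.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 958–975.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Shoup, V. and Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6, 301–311.

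Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 262–278.

Xu, G. and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *Ann. Statist.* 40, 3003–3030.

Xu, G., Shang, Z. and Cheng, G. (2019). Distributed generalized cross-validation for divide-and-conquer kernel ridge regression and its asymptotic optimality. *J. Comput. Graph. Statist.* 28, 891–908.

## Appendix

The constants in $C$ and $\lesssim$ depend at most on $\alpha$ and $\beta$. For a matrix, $\|\cdot\|$ is the operator norm. For a subspace $U$, $P_U$ is the orthogonal projection onto $U$ and $Q_U=I-P_U$. The *top space* of $G\succeq0$ is the span of its eigenvectors with eigenvalue above one. Its dimension is at most $2\operatorname{tr}a(G)$, and so is the sum of the remaining eigenvalues.

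The map $a$ preserves the semidefinite order, and $\operatorname{tr}a$ is concave. Since $x^Ta(G)x=\min_z\{\|x-z\|^2+z^TGz\}$, every subspace $W$ satisfies
$$a(G)\preceq P_W+Q_WGQ_W. \tag{A.1}$$

Throughout, $\xi$ has independent centered coordinates with variances at most $\nu$. When also $|\xi_i|\le t$, we use two standard inequalities. For any matrix $G$ and $z>0$, each of the following fails with probability at most $2e^{-z}$:
$$\|G\xi\|\le\sqrt\nu\|G\|_F+Ct\|G\|\sqrt z, \tag{A.2}$$
$$|\xi^TG\xi-\mathbb E\xi^TG\xi|\le Ct^2(\|G\|_F\sqrt z+\|G\|z). \tag{A.3}$$
The first is concentration for convex Lipschitz functions (Boucheron et al., 2013, Theorem 6.10). The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Fix $D\ge k$ and a finite set $\mathcal T$ of weights satisfying $\|v\|^2+\operatorname{tr}A\le D$. Our bounds do not depend on $\mathcal T$, so by continuity and monotone convergence they extend to all such weights. Define
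$$X(\xi)=\max_{\eta\in\mathcal T}\big\{(\xi^TA\xi)^{1/2}+D^{-1/2}|\xi^Tv|\big\}.$$
We shall often use the identity $v=f-K(\eta)v$.

**Lemma A.1.** *A bounded set of weights with $\operatorname{tr}A\le D$ is covered by at most $(2eD/k)^k$ boxes $[\eta^-,\eta^+]$ such that $\operatorname{tr}A(\eta^-)\le D$ and $\operatorname{tr}\{A(\eta^+)-A(\eta^-)\}\le k$.*

*Proof.* The numbers $d_j(\eta)=\eta_j\operatorname{tr}\{K_jB(\eta)^{-1}\}$ are nonnegative and sum to $\operatorname{tr}A(\eta)$. Group the weights according to the integers $c_j=\lfloor d_j\rfloor$. There are at most $\binom{\lfloor D\rfloor+k}k\le(2eD/k)^k$ groups.

Let $\eta^-$ and $\eta^+$ be the coordinatewise infimum and supremum of a group. Every member $\eta$ satisfies
$$\eta_j\operatorname{tr}\{K_jB(\eta^+)^{-1}\}\le d_j(\eta)\le\eta_j\operatorname{tr}\{K_jB(\eta^-)^{-1}\}.$$
Taking the supremum on the left gives $d_j(\eta^+)\le c_j+1$. Taking the infimum on the right gives $d_j(\eta^-)\ge c_j$. Now sum over $j$. ∎

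The next lemma replaces a covering number by the dimension of a space of tensors. Barvinok (2003) uses tensor powers in a similar way to approximate norms, and Shoup and Smolensky (1997) use such dimension counts for circuit lower bounds.

**Lemma A.2.** *Suppose $|\xi_i|\le t$. Let $\mathcal S$ be a subset of the unit ball such that $\{u^{\otimes p}:u\in\mathcal S\}$ spans a space $\mathcal L$ of dimension at most $\Delta^p$. Then*
$$\Big\|\sup_{u\in\mathcal S}|\xi^Tu|\Big\|_{L^2}\le8\sqrt{p\nu\Delta}+6t\sqrt p.$$

*Proof.* We may take $\mathcal S$ closed. Give each coordinate one of $2p$ colors, uniformly and independently, and let $\xi^{(r)}$ be the part of $\xi$ with color $r$. For a set $J$ of $p$ colors, put $T_J=\bigotimes_{r\in J}\xi^{(r)}$.

Entries of $T_J$ with a repeated index vanish. The product of two distinct remaining entries has mean zero, because either some $\xi_i$ occurs exactly once or some index is required to have two colors. Each entry has second moment at most $(\nu/2p)^p$. Hence
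$$\mathbb E\sum_J\|P_{\mathcal L}T_J\|^2\le4^p\Delta^p(\nu/2p)^p.$$

Now fix $\xi$. Let the supremum $Y$ be attained at $u$, and suppose $Y^2\ge32pt^2$. Over the coloring, $u^T\xi^{(r)}$ has mean $\pm Y/(2p)$ and variance at most $t^2/(2p)$. By Chebyshev's inequality, its absolute value is below $Y/(4p)$ with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ this happens for at most $p$ colors. In that case some $J$ satisfies
$$\|P_{\mathcal L}T_J\|\ge|\langle T_J,u^{\otimes p}\rangle|\ge(Y/4p)^p.$$
Therefore $\mathbb E[Y^{2p}1\{Y^2\ge32pt^2\}]\le2(32p\nu\Delta)^p$, and the claim follows. ∎

**Lemma A.3.** *Let $G(\eta)$ be an $m\times m$ matrix and $b(\eta)$ an $m$-vector, with $m>k$, whose entries are polynomials of degree at most two. Take finitely many points $(\eta,x)$ with $G(\eta)$ invertible and $G(\eta)x=b(\eta)$. For $p\ge k+2$, the polynomials of degree at most $p$ in $\eta$ and at most $p$ in $x$, restricted to these points, span a space of dimension at most $\binom mk\binom{p+k}k^2$.*

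*Proof.* Homogenize with variables $\eta_0$ and $x_0$. The equations become $m$ forms of bidegree $(2,1)$. Let $\delta(G,b)$ be the codimension of the ideal that they generate, within the forms of bidegree $(p,p)$. It bounds the dimension in question.

Consider first the special system whose forms are the $m$ coefficients of $\phi\psi$, where
$$\phi(T)=\sum_{j=0}^k\eta_j^2T^j,\qquad\psi(T)=\sum_{i=1}^{m-k}x_iT^{i-1}.$$
Write $\mathfrak c(\cdot)$ for the ideal generated by the coefficients. Since $\deg\phi=k$, the Dedekind–Mertens lemma (see Heinzer and Huneke, 1998) states that $\mathfrak c(\psi)^{k+1}\mathfrak c(\phi)=\mathfrak c(\psi)^k\mathfrak c(\phi\psi)$.

Every monomial of degree $p\ge k+2$ in $\eta_0,\dots,\eta_k$ is divisible by a square. The quotient is therefore spanned by monomials of degree at most $k$ in $x_1,\dots,x_{m-k}$. There are at most $\binom mk\binom{p+k}k^2$ of these.

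Now $\delta$ is the corank of a matrix that depends linearly on the coefficients of $(G,b)$. The same bound thus holds on a dense set of systems. Perturb the given system into this set, keeping the values of $\eta$ fixed. The solutions $x$ move continuously, so a sufficiently small perturbation does not decrease the rank of the evaluation matrix. ∎

The next three lemmas treat small, very large and intermediate errors, in that order.

**Lemma A.4.** *Suppose $|\xi_i|\le t$, with $t\ge1$ and $\nu\le1$. Define $Z_1,\dots,Z_5$ with $\xi$ and its covariance in place of $\varepsilon$ and $\Sigma$. Then, with $H=k\log(2eD/k)$,*
$$\mathbb E\max_{\mathcal T}\sum_l|Z_l|\lesssim t^2\sqrt{DH}.$$

*Proof.* Use the at most $e^H$ boxes of Lemma A.1, and write $A_\pm=A(\eta^\pm)$. Note that $k\le H\lesssim D$. Let $V$ be the maximum over the boxes of
$$\xi^T(A_+-A_-)\xi+\sum_i(A_+-A_-)_{ii}\xi_i^2.$$
By (A.3) and a union bound, $\mathbb EV\lesssim t^2H$. In the same way, the expected maximum of $|Z_3|+|Z_4|+|Z_5|$ over the matrices $A_-$ is $\lesssim t^2\sqrt{DH}$. In particular $\mathbb E\max\|A_-\xi\|^2\lesssim t^2D$.

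Within a box, $0\preceq A-A_-\preceq A_+-A_-\preceq I$, so $\|(A-A_-)\xi\|^2\le V$. Replacing $A$ by $A_-$ therefore changes $Z_3$ and $Z_5$ by at most $V+k$, and changes $Z_4$ by at most $V+2\sqrt V\|A_-\xi\|+2k$. Also $|Z_2-\xi^TA_-v|\le\sqrt{VD}$. It remains to bound $\xi^Tv$ and $\xi^TA_-v$.

For $i\ge1$, let $P$ project onto the eigenvectors of $K(\eta^+)$ with eigenvalue above $2^{-i}$, and put $Q=I-P$. The rank of $P$ is at most $2^{i+2}D$. Writing $K=K(\eta)$, define
$$v_i=(I+K-QKQ)^{-1}f,\qquad v_0=0.$$
Since $\|QKQ\|\le2^{-i}$, the resolvent identity gives $\|v_i-v\|\le2^{1-i}\sqrt D$. The vector $x=Pv_i$ satisfies
$$(I+PKP-PKQKP)x=Pf-PKQf,\qquad v_i=x+Qf-QKx.$$
The first system is invertible on the range of $P$, being a Schur complement of a positive definite matrix.

Thus $u_i=v_i-v_{i-1}$ has norm $\lesssim2^{-i}\sqrt D$, and it is affine in $\eta$ and affine in the solution of a system as in Lemma A.3. That system has size $m\lesssim2^iD$, after padding with trivial equations if $m\le k$.

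Take $p=\lceil H\rceil+ik+2$. Over all boxes, the $p$th tensor powers of the vectors $u_i$ and $A_-u_i$ span a space of dimension at most $2e^H(em/k)^k16^p\le C^p$. By Lemma A.2,
$$\mathbb E\max_{\mathcal T}(|\xi^Tu_i|+|\xi^TA_-u_i|)\lesssim t\,2^{-i}\sqrt{D(H+ik)}.$$
Since $v=\sum_iu_i$, summing over $i$ finishes the proof. ∎

**Lemma A.5.** *Without any boundedness assumption, $\mathbb EX(\xi)^2\lesssim\nu kD$.*

*Proof.* Let $m=\lceil2D\rceil$, and let $\tau_j$ be the sum of the eigenvalues of $K_j$ after the largest $m$. Obtain $N_j$ from $K_j$ by setting its largest $2m$ eigenvalues to zero. Then $\operatorname{tr}N_j\le\tau_j$ and $\|N_j\|\le\tau_j/m$. Let $W$ be spanned by $f$ and all the removed eigenvectors, so that $\dim W\le2km+1$.

For $\eta\in\mathcal T$, the top space $U$ of $K(\eta)$ has dimension at most $m$. Ky Fan's principle gives
$$\sum_j\eta_j\tau_j\le\operatorname{tr}\{Q_UK(\eta)Q_U\}\le2D.$$
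Hence $N=\sum_j\eta_jN_j$ satisfies $\|N\|\le1$ and $N\preceq\bar N:=\sum_{j:\tau_j>0}2DN_j/\tau_j$. The matrix $\bar N$ does not depend on $\eta$, and its trace is at most $2kD$.

We have $Q_WK(\eta)=Q_WN$, and so $Q_Wv=-Q_WNv$. Together with (A.1), this gives $X(\xi)\le2\|P_W\xi\|+2\|\bar N^{1/2}Q_W\xi\|$. Take second moments. ∎

**Lemma A.6.** *Suppose $|\xi_i|\le t$. For every integer $1\le s\le k$, with $\ell=\log(eD/s)$,*
$$\|X(\xi)\|_{L^2}\lesssim\ell^2\big(\sqrt{\nu kD/s}+t\sqrt s\big).$$

*Proof.* Step 2 adapts the sampling and halving arguments of Clarkson (1995) and Cohen et al. (2015). Step 4 is a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009).

*Step 1: a small family of reference weights.* For each set of $s$ kernels, consider the weights supported on that set that have $\operatorname{tr}A\le2D$ and entries at most $k\max_{\mathcal T}\|\eta\|_\infty$. Apply Lemma A.1 to them and collect the upper corners. This gives a family $\mathcal Z$, of size at most $e^{Cs\ell}$, such that each of these weights is dominated by some $\zeta\in\mathcal Z$. Every $\zeta\in\mathcal Z$ has $\operatorname{tr}A(\zeta)\le3D$.

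Put $m=\lceil16D/s\rceil$. To each $\zeta\in\mathcal Z$ we attach the following objects.

- $U$ is the top space of $K(\zeta)$. Its dimension is at most $6D$.
- $N_j$ is $Q_UK_jQ_U$ with its largest $m$ eigenvalues set to zero.
- $\widehat N_j$ is the largest multiple of $N_j$ with norm at most $1$ and trace at most $m$. It is zero if $N_j=0$.
- $W(\zeta)$ is spanned by $U$, the removed eigenvectors for all $j\le k$, and the top space of $\sum_{j\le k}\widehat N_j$. Its dimension is at most $6D+2km\lesssim kD/s$.

*Step 2: one reference serves half of the kernels.* Fix $\eta\in\mathcal T$ and an index set $J$ with $|J|>s$. Put $K_j'=(|J|/s)\eta_jK_j$. Draw $j_1,\dots,j_{s+1}$ independently and uniformly from $J$, and let $S_r=\sum_{i\le r}K_{j_i}'$. Concavity gives $\mathbb E\operatorname{tr}a(S_r)\le rD/s$ for $r=s,s+1$. By exchangeability,
$$\mathbb E\operatorname{tr}\{K'_{j_{s+1}}(I+S_{s+1})^{-1}\}=\frac{\mathbb E\operatorname{tr}a(S_{s+1})}{s+1}\le\frac Ds.$$
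Some realization of $S_s$ therefore satisfies
$$\operatorname{tr}a(S_s)+\frac s{|J|}\sum_{j\in J}\operatorname{tr}\{K_j'(I+S_s+K_j')^{-1}\}\le2D.$$

Choose $\zeta\in\mathcal Z$ with $S_s\preceq K(\zeta)$. Then $I+S_s\preceq2I+\lambda P_U$ for all large $\lambda$. Letting $\lambda\to\infty$ gives
$$\operatorname{tr}\{K_j'(I+S_s+K_j')^{-1}\}\ge\operatorname{tr}a(Q_UK_j'Q_U/2)\ge\tfrac12\operatorname{tr}a(Q_UK_j'Q_U).$$
So $\operatorname{tr}a(Q_UK_j'Q_U)\le8D/s\le m/2$ for all $j$ in a set $J'\subseteq J$ with $|J'|\ge|J|/2$.

For these $j$, the eigenvalues of $Q_UK_j'Q_U$ after the largest $m$ are at most one and have sum at most $m$. That is, $(|J|/s)\eta_jN_j\preceq\widehat N_j$. Consequently
$$N:=\sum_{j\in J'}\eta_jN_j\preceq\bar N:=\frac s{|J'|}\sum_{j\in J'}\widehat N_j. \tag{A.4}$$

Start with all $k$ indices, and remove sets $J'$ in this way until at most $s$ indices remain. The weights of this last group are dominated by some $\zeta\in\mathcal Z$. For the last group we define instead $N=Q_U(\sum_j\eta_jK_j)Q_U$, with the sum taken over the group, and $\bar N=Q_UK(\zeta)Q_U$. This $\bar N$ has norm at most one and trace at most $6D$.

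We obtain a partition $J_1,\dots,J_g$ with $g\lesssim\ell$, and objects $\zeta_\rho$, $U_\rho$, $N^\rho\preceq\bar N^\rho$ for $\rho\le g$. Write $K^\rho=\sum_{j\in J_\rho}\eta_jK_j$ and $W=\sum_\rho W(\zeta_\rho)$. Since $W$ contains $U_\rho$ and the removed eigenvectors,
$$Q_WK^\rho Q_{U_\rho}=Q_WN^\rho. \tag{A.5}$$

*Step 3: the quadratic form.* There are at most $e^{Cs\ell^2}$ possible lists $(\zeta_\rho)$, and $\dim W\lesssim\ell kD/s$. Each $\bar N^\rho$ has trace $\lesssim D$.

If $\bar N^\rho$ comes from (A.4) with $|J'|=i>s/2$, then $\|Q_W\bar N^\rho Q_W\|\le s/i$, because $W$ contains the top space of $\sum_j\widehat N_j$. There are at most $\binom ki\le e^{Ci\ell}$ sets $J'$ of this size. Apply (A.2) to the corresponding matrices $(\bar N^\rho)^{1/2}Q_W$ with $z=C(i\ell+s\ell^2)+z'$. The deviation term is then $\lesssim t(\ell\sqrt s+\sqrt{z'})$. For $P_W$ and for the last group, use $z=Cs\ell^2+z'$.

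Let $Y$ be the maximum of $\|P_W\xi\|$ and $\|(\bar N^\rho)^{1/2}Q_W\xi\|$ over all these possibilities. A union bound and integration over $z'$ yield
$$\|Y\|_{L^2}\lesssim\sqrt{\nu\ell kD/s}+t\ell\sqrt s. \tag{A.6}$$
By (A.1) and (A.5), $\xi^TA\xi\le(1+g)Y^2$. This gives the required bound for the first term of $X$.

*Step 4: decomposing the bias.* For each $\zeta$ and $j$, generate $s$ independent random orthogonal projections with mean $\widehat N_j$. Each is obtained by keeping every eigenvector of $\widehat N_j$ with probability equal to its eigenvalue. Call the whole collection $\omega$. It is independent of $\xi$ and is shared by all $\eta$.

Fix $\eta$ and $\rho<g$. Draw $s$ indices independently and uniformly from $J_\rho$. For each draw, take the next unused projection that belongs to that index and to $\zeta_\rho$. The resulting $\Pi_1,\dots,\Pi_s$ are independent, with mean $\bar N^\rho/s$.

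Put $w^{(0)}=Q_{U_\rho}v$ and $w^{(i)}=(I-\Pi_i)w^{(i-1)}$. The squared norms telescope, so
$$\frac1s\sum_{i=0}^{s-1}\mathbb E\big[w^{(i)T}\bar N^\rho w^{(i)}\big]\le\|v\|^2\le D.$$
Let $w_\rho$ be the iterate with the smallest quadratic form. Let $V_\rho$ be the sum of $U_\rho$ and the ranges of the $\Pi_i$. Then
$$w_\rho\perp U_\rho,\qquad x_\rho:=v-w_\rho\in V_\rho,\qquad\mathbb E\big[w_\rho^T\bar N^\rho w_\rho+\dim V_\rho\big]\lesssim D.$$
For $\rho=g$, the same properties hold with $w_g=Q_{U_g}v$ and $V_g=U_g$.

By Markov's inequality, for each $\eta$ the following has $\omega$-probability at least $1/2$: the indices can be chosen so that
$$\sum_\rho\big(w_\rho^T\bar N^\rho w_\rho+\dim V_\rho\big)\le CD\ell. \tag{A.7}$$
By (A.5) and $v=f-K(\eta)v$,
$$Q_Wv=u-\sum_\rho Q_WN^\rho w_\rho,\qquad u=Q_W\Big(f-\sum_\rho K^\rho x_\rho\Big).$$
Recall that $\|Q_WN^\rho Q_W\|\le2$. Under (A.7), the Cauchy–Schwarz inequality therefore gives
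$$\|u\|\le C\ell\sqrt D,\qquad|\xi^Tv|\le|\xi^Tu|+C\ell\sqrt D\,Y. \tag{A.8}$$

*Step 5: the linear form.* Given $\omega$, the spaces $W,V_1,\dots,V_g$ are determined by the list $(\zeta_\rho)$ and by the multisets of sampled indices. They have at most $e^{Cs\ell^2}$ possible values. Once they are fixed, $u$ is affine in $(\eta1_{J_\rho})_\rho\in\mathbb R^{kg}$ and affine in $(x_\rho)_\rho$.

Let $\mathcal S(\omega)$ be the set of all vectors $u$ that arise under (A.7), and take $p=\lceil s\ell^2\rceil$. Counting monomials shows that their $p$th tensor powers span a space of dimension at most
$$e^{Cs\ell^2}\big\{e^2(1+Ck\ell/p)(1+CD\ell/p)\big\}^p\le(CkD/s^2)^p.$$
By Lemma A.2, for every $\omega$,
$$\Big\|\sup_{u\in\mathcal S(\omega)}|\xi^Tu|\Big\|_{L^2}\lesssim\ell^2\sqrt D\big(\sqrt{\nu kD/s}+t\sqrt s\big).$$
For each $\eta$, (A.8) is available with $\omega$-probability at least $1/2$. Hence, for every $\xi$,
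$$\max_{\mathcal T}|\xi^Tv|\le2\,\mathbb E_\omega\sup_{u\in\mathcal S(\omega)}|\xi^Tu|+C\ell\sqrt D\,Y.$$
Minkowski's inequality and (A.6) complete the proof. ∎

**Proof of Lemma 1.** Put $\gamma=\alpha/2-1-\beta>0$, so that $2-\alpha=-2\beta-2\gamma$. Fix $D\ge r_0$; then $k\le D^\beta\le D$. Let $\tau$ be the largest power of two not exceeding $(D/k)^{1/8}$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon_i'$ is the centered version of $\varepsilon_i1\{|\varepsilon_i|\le\tau\}$.

For each power of two $t>\tau$ with $t^{2+\gamma}\le D$, let $\xi_t$ be the centered part of $\varepsilon$ with $t/2<|\varepsilon_i|\le t$. Its coordinates are bounded by $2t$ and have variance $\nu\lesssim t^{2-\alpha}$.

Apply Lemma A.6 with $s=\lfloor Dt^{-2-\gamma}\rfloor$, first adding zero kernels if $k<s$. Then $\ell\lesssim\log t$ and $t^2s\le Dt^{-\gamma}$. Since $t^2\le D$,
$$\nu\max(k,s)D/s\lesssim kt^{2-2\beta-\gamma}+Dt^{-\gamma}\le2Dt^{-\gamma}.$$
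Thus $\|X(\xi_t)\|_{L^2}\lesssim\sqrt D\,t^{-\gamma/2}\log^2t$.

What remains of $\varepsilon''$ is the centered part above a threshold $t_1\ge\tau$ with $(2t_1)^{2+\gamma}>D$. For this part, Lemma A.5 gives
$$\mathbb EX^2\lesssim t_1^{2-\alpha}D^{1+\beta}\lesssim Dt_1^{2-\alpha+\beta(2+\gamma)}\le Dt_1^{-\gamma}.$$
Since $X$ is a seminorm, summing the parts yields
$$\|X(\varepsilon'')\|_{L^2}\lesssim\sqrt D\,\tau^{-\gamma/3}. \tag{A.9}$$
The same argument applies after multiplying the coordinates by independent random signs. Averaging over the signs gives
$$\mathbb E\max_{\mathcal T}\sum_iA_{ii}(\varepsilon_i'')^2\lesssim D\tau^{-2\gamma/3}. \tag{A.10}$$

By Lemma A.4, the expected maxima of the five processes for $\varepsilon'$ are $\lesssim\tau^2\sqrt{DH}\lesssim D(k/D)^{1/5}$. In particular, $\varepsilon'^TA\varepsilon'$ and $\sum_iA_{ii}(\varepsilon_i')^2$ have expected maxima $\lesssim D$.

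Now expand each $Z_l$ in $\varepsilon'$ and $\varepsilon''$. Using $A^2\preceq A$, the Cauchy–Schwarz inequality, (A.9) and (A.10), every term containing $\varepsilon''$ has expected maximum $\lesssim D\tau^{-\gamma/3}$. The centering terms differ by $\lesssim D\tau^{-\gamma}$, because $|\sigma_i^2-\operatorname{Var}\varepsilon_i'|\lesssim\tau^{1-\alpha/2}$. With $c=\min(1/5,\gamma/24)$, we conclude that
$$\mathbb E\max_{\mathcal T}\sum_l|Z_l|\lesssim D(k/D)^c.$$
Apply this with $D=2^ir_0$, divide by $D/2$, and sum over $i\ge0$. The bound extends to the closure $\mathcal A$ by continuity. ∎

**Proof of Theorem 1.** On $\Theta$ we have $R_*\le R\le\|v\|^2+\operatorname{tr}A\le2\kappa R$. Lemma 1 with $r_0=R_*$ gives
$$\mathbb E\sup_\Theta R^{-1}\sum_l|Z_l|\lesssim\kappa(k/R_*)^c. \tag{A.11}$$

We compare CV with $C_L$ by expanding its denominators, as is done for fixed tuning parameters by Gu (2002), Xu and Huang (2012) and Xu, Shang and Cheng (2019). Put
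$$S=\sum_iA_{ii}\varepsilon_i^2,\qquad\widehat S=\sum_iA_{ii}\{y_i-(Ay)_i\}^2.$$
Then $|\widehat S^{1/2}-S^{1/2}|\le\sqrt{hL}$. Since $(1-x)^{-2}=1+2x+O(x^2)$ on $[0,1/2]$,
$$\big|\mathrm{CV}-\|y-Ay\|^2-2S\big|\le2|\widehat S-S|+Ch\widehat S\lesssim\sqrt h\,(S+L).$$
Here $S=\operatorname{tr}(A\Sigma)+Z_5\le\kappa R+|Z_5|$. Combining this with (2) and (A.11) proves (3).

If the supremum in (3) equals $\delta<1$, the ratio in (4) is at most $\{(1+\delta)/(1-\delta)\}^2$. This proves (4) for CV. For $C_L$, (2) and (A.11) suffice.

For GCV, repeat the expansion with every $A_{ii}$ replaced by $\operatorname{tr}A/n\le h$. Then $S=\|\varepsilon\|^2\operatorname{tr}A/n$. With common variance $\sigma^2$,
$$|S-\sigma^2\operatorname{tr}A|\le\kappa R\,\big|n^{-1}\|\varepsilon\|^2-\sigma^2\big|.$$
The last factor tends to zero in probability, because C1 makes the $\varepsilon_i^2$ uniformly integrable. ∎

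**Proof of Lemma 2.** Since $B(\eta)\succeq I+\eta_jK_j$,
$$\operatorname{tr}A\le\sum_j\operatorname{tr}a(\eta_jK_j)\le\kappa_0\Big[k+\sum_j\operatorname{tr}\{a(\eta_jK_j)^2\}\Big].$$
By monotonicity of eigenvalues, the last sum is at most $k\operatorname{tr}A^2$. This covers the case of bounded $k$.

In the other case, let $\Phi=[(\eta_1K_1)^{1/2},\dots,(\eta_kK_k)^{1/2}]$. Then $\Phi\Phi^T=K(\eta)$, and $\Lambda\Phi^T\Phi$ dominates the block diagonal matrix with blocks $\eta_jK_j$. The last sum is thus at most $\Lambda^2\operatorname{tr}A^2$.

These inequalities pass to the closure. Finally, $k\le R(A)$ and $\operatorname{tr}A^2\le R(A)/\sigma_0^2$ on $\Theta$. ∎

**Proof of Theorem 2.** The problem consists of $g$ independent units, each with its own observations and kernels. For an integer $m\ge1$, put
$$d=\lceil(30Mm)^{\alpha/2}/m\rceil,\qquad t=(dm)^{1/\alpha},$$
so that $t^2\ge30Mm$. Each error is symmetric, with absolute value $t$ with probability $1/(dm)$ and absolute value $1$ otherwise. Its variance $\sigma^2$ lies in $[1,2]$, and its $\alpha$th absolute moment is at most $2$. Dividing all responses by two enforces C1 and changes neither the minimizers nor the loss ratios.

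A unit has $m$ blocks of $b\ge2$ observations, with normalized indicator vectors $u_1,\dots,u_m$. It also has $dm$ further observations, with coordinate vectors $e_{ji}$ for $j\le d$ and $i\le m$. Set $e_{j0}=0$. For large $F$ and $q$, define
$$f=F\sum_lu_l,\qquad K_0=P=\sum_lu_lu_l^T,\qquad K_j=\sum_lq^{-2l}z_{jl}z_{jl}^T,$$
where $z_{jl}=u_l+t(e_{jl}-e_{j,l-1})/F$.

Every candidate has $\eta_0=F^{3/2}$. The null candidate has no other nonzero weight. Candidate $(j,i)$ also has $\eta_j=F^{3/2}q^{2i+1}$. The set $\Theta$ consists of all choices of one candidate in each unit.

By (A.1), each candidate satisfies
$$a(F^{3/2}P)\preceq A\preceq P+(I-P)K(\eta)(I-P).$$
The last matrix is $O(F^{-1/2})$, so $A\to P$ as $F\to\infty$. For the null candidate, $Af-f\to0$.

For candidate $(j,i)$, put $\rho_l=q^{2(i-l)+1}$ and $x=F^{-1/2}\sum_lu_l/(1+\rho_l)$. Direct calculation gives
$$K(\eta)x=f+w,\qquad w=t\sum_l\frac{\rho_l}{1+\rho_l}(e_{jl}-e_{j,l-1}).$$
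Hence $Af-f=(I-A)w-Ax\to w$ as $F\to\infty$. Moreover $w\to te_{ji}$ as $q\to\infty$.

In this iterated limit, the estimation error of a unit is $P\varepsilon$ for the null candidate and $P\varepsilon+te_{ji}$ for candidate $(j,i)$. Every member of $\Theta$ has trace $gm$ and largest leverage $1/b$, and $R_*=\sigma^2gm$.

Relative to the null candidate, candidate $(j,i)$ changes each of the three criteria by a positive multiple of $t^2-2t\,e_{ji}^T\varepsilon$. This is negative if $e_{ji}^T\varepsilon=t$ and positive otherwise. So every minimizer incurs an extra loss $t^2$ in each unit where one of these $dm$ errors equals $t$.

A unit has this property with probability at least $1-e^{-1/2}>1/3$. With probability at least $1/5$, therefore, at least $g/6$ units have it. Independently, by Markov's inequality, the all-null choice has loss at most $4gm$ with probability at least $1/2$. On both events,
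$$L(\widehat A)\ge gt^2/6\ge5Mgm,\qquad\min_\Theta L\le4gm.$$

There are finitely many candidates and finitely many error vectors. Taking $q$ and then $F$ sufficiently large thus introduces no new minimizers and preserves $L(\widehat A)\ge M\min_\Theta L$. Condition C3 holds, and C4 holds if $b\to\infty$.

Finally, $k=g(d+1)=O(gm^{\alpha/2-1})$ and $R_*\asymp gm$. For $\alpha\le4$, take $g=1$ and $m\to\infty$. For $\alpha>4$, take $m=1$ and $g\to\infty$. ∎
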